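\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}

\title{The Spectral Lower Bound on the Mixing Time of a Reversible
Markov Chain, from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Woodard (2014) bounded the mixing time of a uniformly ergodic, reversible
Markov chain from below by a function of its spectral radius.  We obtain
the same bound by integrating one algebraic identity.  The argument needs
no spectral theorem, interpolation, approximation or Jordan decomposition,
and it is valid on every measurable state space.

\vspace{0.8cm}
\noindent\textbf{Keywords:} reversible Markov chain, mixing time, spectral
radius, total variation, Schur test.
\end{abstract}

\vspace{1cm}

Let $T$ be a Markov kernel on a measurable space $\X$, reversible with
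respect to a probability measure $\pi$, so that
$\pi(dx)T^n(x,dy)=\pi(dy)T^n(y,dx)$ for every $n$.  Write
$\|\mu\|_{TV}=\sup_A|\mu(A)|$, where $A$ runs over the measurable sets.  The
chain is uniformly ergodic if
\[
\Delta_n\equiv\sup_{x\in\X}\|T^n(x,\cdot)-\pi\|_{TV}
\]
tends to zero.  For each $\epsilon\in(0,\frac12)$ it then has a finite
mixing time\footnote{Allowing $n=0$ changes nothing, unless $\X$ is in
effect a single point.  If $A$ is measurable and is neither $\emptyset$ nor
$\X$, then starting inside and outside $A$ gives
$\Delta_0\ge\max\{1-\pi(A),\pi(A)\}\ge\frac12>\epsilon$.}
\[
\tau_\epsilon\equiv\min\{n\ge1:\Delta_n\le\epsilon\}.
\]
The kernel acts by $Tf(x)=\int f(y)\,T(x,dy)$ on the mean-zero functions in
$L_2(\pi)$.  Operator norms and the spectral radius $\rho$ refer to this
space.  All that we use about $\rho$ is the inequality $\rho^n\le\|T^n\|$,
which holds for every bounded operator.\footnote{If $|\lambda|^n>\|T^n\|$,
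then $\sum_{k\ge0}\lambda^{-k-1}T^k$ converges and inverts $\lambda-T$.  Real
functions suffice for computing the norm, since
$\|T^n(u+iv)\|_2^2=\|T^nu\|_2^2+\|T^nv\|_2^2$ for real $u$ and $v$.}

Theorem~\ref{Thm:Main} below goes back, for finite $\X$, to Proposition 8(a)
of \citet{aldous}.  For countably generated $\X$ it is Theorem 1 of
\citet{woodard}, whose proof compares two rates of decay, using the spectral
theorem, a construction from Theorem 2.1 of \citet{robertsrosenthal}, and
the submultiplicativity of $2\Delta_n$.

Shorter proofs go through the known inequality $\|T^n\|\le2\Delta_n$.  It is
a case of the covariance inequalities of \citet{peligrad} and
\citet{denkerkeller}; see (1.13) in \citet{bradley}.  It can be deduced from
the corresponding $L_\infty$ bound by duality and Riesz--Thorin
interpolation \citep[cf.][]{chensaloffcoste,rudolf}, or by applying high
powers of $T$ to bounded functions and then using density
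\citep[cf.][]{lax,baxendale}.  The argument closest to ours is the test of
\citet{schur}, which integrates $|ab|\le\frac12(a^2+b^2)$.  An inequality
cannot be integrated against the signed kernel $T^n(x,\cdot)-\pi$, so on a
general space that test needs preparation.  One either takes a Jordan
decomposition and bounds the marginals of the resulting variation measure,
or reduces to matrices by approximating with simple functions.

We avoid this by replacing the inequality with the identity
\begin{equation}\label{Eqn:Identity}
ab=a^2h+b^2h,\qquad\text{where }\;
h=\frac{ab}{a^2+b^2}\in\left[-\tfrac12,\tfrac12\right],
\end{equation}
valid for all real $a,b$ with the convention $0/0=0$.  An identity can be
integrated against a signed kernel, and $h$ is a bounded test function, to
which the total variation bound applies directly.  This step is our only
contribution; we do not know of an earlier use of it for this purpose.

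\begin{theorem}\label{Thm:Main}
Let $T$ be uniformly ergodic and reversible, on any measurable space $\X$,
and let $\epsilon\in(0,\frac12)$.  Then $\rho^{\tau_\epsilon}\le2\epsilon$.
Consequently $\rho<1$ and
\[
\tau_\epsilon\ge\frac{\ln(2\epsilon)}{\ln\rho},
\]
which for $\rho=0$ is read as $\tau_\epsilon>0$.
\end{theorem}

\noindent Since $-\ln\rho\le(1-\rho)/\rho$ for $\rho>0$, the theorem gives
\[
\tau_\epsilon\ge\frac{\rho}{1-\rho}\,\ln\frac{1}{2\epsilon}.
\]
This is the spectral gap bound familiar from finite chains
\citep[Chapter 12]{levinpereswilmer}, and it implies inequality (1) of
\citet{woodard}.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Put $n=\tau_\epsilon\ge1$ and $K(x,\cdot)=T^n(x,\cdot)-\pi$.  It is enough to
show that $\|T^n\|\le2\epsilon$.  For then $\rho^n\le2\epsilon<1$, and when
$\rho>0$ we take logarithms.

For every $x$ and every measurable $u:\X\to[-\frac12,\frac12]$, since
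$K(x,\X)=0$,
\begin{equation}\label{Eqn:TV}
\int u(y)\,K(x,dy)=\int_{-1/2}^{1/2}K(x,\{u>t\})\,dt\le\epsilon .
\end{equation}
Let $f,g$ be real mean-zero functions with $\|f\|_2,\|g\|_2\le1$, and set
\[
h(x,y)=\frac{g(x)f(y)}{g(x)^2+f(y)^2}\in\left[-\tfrac12,\tfrac12\right].
\]
Split $g(x)f(y)$ by (\ref{Eqn:Identity}), and in the second term use
reversibility in the form $\pi(dx)K(x,dy)=\pi(dy)K(y,dx)$:
\begin{align*}
\langle g,T^nf\rangle
&=\iint g(x)f(y)\,K(x,dy)\,\pi(dx)\\
&=\int g(x)^2\left[\int h(x,y)\,K(x,dy)\right]\pi(dx)\\
&\qquad+\int f(y)^2\left[\int h(x,y)\,K(y,dx)\right]\pi(dy).
\end{align*}
(Fubini's theorem applies because $h$ is bounded and $\pi(dx)K(x,dy)$ is a
difference of two probability measures whose marginals all equal $\pi$.)
By (\ref{Eqn:TV}) each bracket is at most $\epsilon$, so
$\langle g,T^nf\rangle\le2\epsilon$.  The supremum over $f$ and $g$ gives
$\|T^n\|\le2\epsilon$.
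\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldous(1982)]{aldous}
Aldous, D. (1982), ``Some inequalities for reversible Markov chains,''
\emph{Journal of the London Mathematical Society}, 25, 564--576.

\bibitem[Baxendale(2005)]{baxendale}
Baxendale, P.~H. (2005), ``Renewal theory and computable convergence rates
for geometrically ergodic Markov chains,'' \emph{Annals of Applied
Probability}, 15, 700--738.

\bibitem[Bradley(2005)]{bradley}
Bradley, R.~C. (2005), ``Basic properties of strong mixing conditions. A
survey and some open questions,'' \emph{Probability Surveys}, 2, 107--144.

\bibitem[Chen and Saloff-Coste(2008)]{chensaloffcoste}
Chen, G.-Y., and Saloff-Coste, L. (2008), ``The cutoff phenomenon for
ergodic Markov processes,'' \emph{Electronic Journal of Probability}, 13,
26--78.

\bibitem[Denker and Keller(1983)]{denkerkeller}
Denker, M., and Keller, G. (1983), ``On $U$-statistics and v.~Mises'
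statistics for weakly dependent processes,'' \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete}, 64, 505--522.

\bibitem[Lax(1954)]{lax}
Lax, P.~D. (1954), ``Symmetrizable linear transformations,''
\emph{Communications on Pure and Applied Mathematics}, 7, 633--647.

\bibitem[Levin et~al.(2009)]{levinpereswilmer}
Levin, D.~A., Peres, Y., and Wilmer, E.~L. (2009), \emph{Markov Chains and
Mixing Times}, Providence: American Mathematical Society.

\bibitem[Peligrad(1983)]{peligrad}
Peligrad, M. (1983), ``A note on two measures of dependence and mixing
sequences,'' \emph{Advances in Applied Probability}, 15, 461--464.

\bibitem[Roberts and Rosenthal(1997)]{robertsrosenthal}
Roberts, G.~O., and Rosenthal, J.~S. (1997), ``Geometric ergodicity and
hybrid Markov chains,'' \emph{Electronic Communications in Probability}, 2,
13--25.

\bibitem[Rudolf(2012)]{rudolf}
Rudolf, D. (2012), ``Explicit error bounds for Markov chain Monte Carlo,''
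\emph{Dissertationes Mathematicae}, 485, 1--93.

\bibitem[Schur(1911)]{schur}
Schur, I. (1911), ``Bemerkungen zur Theorie der beschr\"ankten
Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{Journal f\"ur
die reine und angewandte Mathematik}, 140, 1--28.

\bibitem[Woodard(2014)]{woodard}
Woodard, D.~B. (2014), ``A lower bound on the mixing time of uniformly
ergodic Markov chains in terms of the spectral radius,'' arXiv:1405.0028.

\end{thebibliography}

\end{document}
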